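\documentclass[journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\E}{\mathbb E}
\newcommand{\pase}{P_\text{ase}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\sH}{\mathsf H}
\newcommand{\lv}[1]{\langle #1\rangle}
\newcommand{\bo}{\mathbf o}
\newcommand{\bq}{\mathbf q}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Capacity Region of a Three-Wavelength Four-Wave-Mixing Model to Within a Doubly Logarithmic Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Using a memoryless three-wavelength four-wave-mixing model, Agrell and Karlsson showed that the rate of one user depends strongly on how the others behave. We determine how far the three rates in that model can be raised by any behavior and any coding. For a common average power limit $P$ at least as large as the noise power $\pase$, and for every nonlinear coefficient $\epsilon$, the capacity region is an explicit polytope to within $\log_2(1+t)+O(1)$ bits per user, where $t=\max\{0,\log_2(\epsilon^2P^3/\pase)\}$. If $t>0$ and $\epsilon P\le1$, the sum capacity is $2\log_2(1/(\epsilon\pase))+2\log_2(1+t)+O(1)$. Hence, in the range for which the model was derived, the nonlinear Shannon limit can be exceeded, but only by a doubly logarithmic term. If $\epsilon^2P\pase>1$, the region is obtained to within a constant, and the sum pre-log of the model is $4$.
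\end{abstract}

\section{Introduction}
When several transmitter--receiver pairs share a medium, Shannon's channel capacity is replaced by a \emph{capacity region,} the set of rates that the pairs can reliably sustain at the same time \cite[Ch.~6]{elgamal11}. This region is seldom known exactly. A fruitful substitute is an approximation whose error is controlled uniformly in the channel parameters, such as the one-bit result for the linear two-user Gaussian channel \cite{etkin08}.

In a wavelength-division multiplexed (WDM) fiber link, the users are coupled by the Kerr nonlinearity, and the interference power grows as the cube of the signal power. The standard rate estimates therefore reach a peak, known as the nonlinear Shannon limit \cite{splett93,mitra01,essiambre10}. These estimates are lower bounds, and they do not say what better signaling could achieve.

Agrell and Karlsson \cite{agrell15} examined this issue in a model with three wavelengths coupled by four-wave mixing (FWM). They proved that the rate of an edge wavelength may vanish or grow without bound at high power, depending on the \emph{behavioral model,} i.e., on what the other two users are assumed to transmit. They bounded the rate of that one user, and remarked that the center wavelength would need other techniques.

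In this paper, we ask how much the three users of the same model can achieve together, over all behaviors and all codes. Let $P\ge\pase$ be the common power limit, $\pase$ the noise power, and $\epsilon$ the nonlinear coefficient, and put
\begin{align}\label{st}
s=\log\frac{P}{\pase},\qquad t=\Big(\log\frac{\epsilon^2P^3}{\pase}\Big)^+,\qquad \lambda=\log(1+t).
\end{align}
We find the capacity region to within $\lambda+O(1)$ bits per user (Theorem~\ref{th:main}). In particular, the sum capacity is
\begin{align}\label{sum}
C_\Sigma=\begin{cases}
3s-t+2\lambda+O(1), & t\le s,\\[.5ex]
2s+\dfrac{(t-s)^2}{3s-t}+O(1+\lambda), & s<t\le 7s/5,\\[1.5ex]
3t/2+O(1+\lambda), & 7s/5<t\le 2s,\\[.5ex]
s+t+O(1), & t>2s.
\end{cases}
\end{align}
The first line covers $\epsilon P\le 1$, and thus the whole range in which the model is physically motivated. For $t>0$, its leading term $3s-t=2\log(1/(\epsilon\pase))$ does not depend on $P$, and it is the nonlinear Shannon limit summed over the users. The second line is attained by a code in which a user periodically falls silent, so that its receiver can collect information about the interference in other time slots.

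The main obstacle in the upper bounds is that the users control the interference strengths through their own amplitudes, symbol by symbol, and may code across the resulting channel states. We handle this with bounds that hold for every sequence of states, including a three-user bound, \eqref{b-three}, that we have not seen elsewhere.

The model is stated in Sec.~\ref{sec:system}, and earlier work is reviewed in Sec.~\ref{sec:earlier}. Sec.~\ref{sec:it} defines the capacity region and the polytope that approximates it. Upper and lower bounds are proved in Sec.~\ref{sec:upper} and \ref{sec:lower} and combined in Sec.~\ref{sec:results}. Their limitations are discussed in Sec.~\ref{sec:conclusions}.

Logarithms are to base $2$, and $x^+=\max\{x,0\}$. All constants implied by $O(\cdot)$ are absolute. We write $a\lesssim b$ for $a\le b+O(1)$. A vector is \emph{dominated} by another if it is no larger in any coordinate.

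\section{System model}\label{sec:system}
The channel of \cite[Eq.~(1)--(3)]{agrell15} is memoryless and given by
\begin{align*}
Y_1=X_1+\epsilon X_2^2X_3^*+N_1,\qquad
Y_2=X_2+2\epsilon X_1X_2^*X_3+N_2,\qquad
Y_3=X_3+\epsilon X_1^*X_2^2+N_3,
\end{align*}
where $\epsilon>0$ and the $N_k$ are independent, circularly symmetric complex Gaussian variables of variance $\pase$. The users have independent messages and average power at most $P$, and receiver $k$ observes only $Y_k$. We assume $P\ge\pase$ throughout.

Let $U_k=X_k/\sqrt P$, $S=P/\pase$, and $T=\epsilon^2P^3/\pase$. After dividing the outputs by $\sqrt{\pase}$, the channel reads
\begin{align}\label{model}
Y_k=\sqrt S\,U_k+\sqrt T\,W_k+Z_k,\qquad
W_1=U_2^2U_3^*,\quad W_2=2U_1U_2^*U_3,\quad W_3=U_1^*U_2^2,
\end{align}
where $Z_k$ has unit variance. Users 1 and 3 are interchangeable. We distinguish three regimes:
\begin{itemize}
\item \emph{Weak:} $t\le s$, i.e., $\epsilon P\le1$.
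\item \emph{Intermediate:} $s<t\le2s$, i.e., $1<\epsilon P\le1/(\epsilon\pase)$.
\item \emph{Strong:} $t>2s$, i.e., $\epsilon P>1/(\epsilon\pase)$.
\end{itemize}
The model was derived for $\epsilon P\ll1$. Like \cite{agrell15}, we study it at higher powers as well.

\section{Behavioral models and earlier multiuser bounds}\label{sec:earlier}
Three behavioral models are compared in \cite{agrell15}: (a) the interferers have fixed distributions, (b) their distributions are scaled to the power of user 1, and (c) all users have the same distribution. The figure of merit is $C_1(P)=\sup I(X_1;Y_1)$. For model (c), the upper bound given there is $\log(1+S)$, and the lower bound comes from phase-shift keying (PSK). Agrell \cite{agrell15mono} proved for general channels that $C_1(P)$ is nondecreasing under model (c), and that the capacity region grows with the power.

Capacity regions of WDM systems were studied by Taghavi \emph{et al.} \cite{taghavi06}, in a weak-nonlinearity expansion with joint detection of the wavelengths. For separate receivers, Ghozlan and Kramer \cite{ghozlan17} obtained pre-log $1$ per user by \emph{interference focusing,} and Ramachandran \emph{et al.} \cite{rama21,rama26} derived inner and outer bounds for a perturbative model. In the models of \cite{ghozlan17,rama21,rama26}, the users are coupled by cross-phase modulation, and FWM is absent. We know of no earlier approximation of the capacity region of \eqref{model}.

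Several of our tools come from the theory of linear interference channels. We pass to a deterministic channel as in \cite{bresler08} and cancel interference entropies as in \cite{elgamal82,etkin08}. The bounds \eqref{b-pair} and \eqref{b-cyc} below are state-dependent versions of the familiar one-sided \cite{etkin08} and cyclic \cite{zhou13,geng15} bounds. That coding across parallel interference channels can help was shown in \cite{cadambe09}, and conditions under which it cannot were given in \cite{sun16}. Our constellations carry lattice interference alignment \cite{bresler10,motahari14,ordentlich14} over to the multiplicative group of complex numbers. Discrete inputs as a substitute for knowledge of the interfering codebooks were studied in \cite{dytso16}, and log-uniform inputs are known from noncoherent fading channels \cite{lapidoth03}.

\section{Information theory}\label{sec:it}
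An \emph{admissible input} consists of a block length $n$ and three independent random vectors $U_1^n,U_2^n,U_3^n$ with $\E\|U_k^n\|^2\le n$. Its \emph{information rates} are
\begin{align*}
R_k=\frac1nI(U_k^n;Y_k^n),\qquad k=1,2,3.
\end{align*}
The capacity region $\cC$ is closed and convex. By Fano's inequality in one direction and random coding in the other, it is the closure of the set of nonnegative triples dominated by the information rates of some admissible input \cite{ahlswede71}, \cite[Ch.~6]{elgamal11}. Thus our upper bounds hold even if the receivers know all codebooks, whereas our lower bounds need only the knowledge of the interferers' distributions. Every behavioral model with powers at most $P$ produces admissible inputs with $n=1$. The sum capacity $C_\Sigma$ is the maximum of $R_1+R_2+R_3$ over $\cC$.

Let $d=t-s$, $\bo_1=(0,s,s)$, $\bo_2=(s,0,s)$, and $\bo_3=(s,s,0)$. In the intermediate regime, let
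\begin{align}\label{q}
\bq=\frac{d\,(s,d,s)+(2s-t)(\bo_1+\bo_3)}{3s-t}
=\frac{\big(s^2,\ s^2+(2s-t)^2,\ s^2\big)}{3s-t}.
\end{align}
The \emph{generators} of each regime are the following points, together with their mirror images under the exchange of users 1 and 3:
\begin{align*}
\text{weak:}\quad&(s,s-t,s),\quad(s-\tfrac t3,s-\tfrac t3,s-\tfrac t3),\quad(s-\tfrac t2,s-\tfrac t2,s),\quad((s-2t)^+,s,s);\\
\text{intermediate:}\quad&\bo_1,\quad\bo_2,\quad(0,t,0),\quad(\tfrac t2,\tfrac t2,\tfrac t2),\quad(s,d,d),\quad\bq;\\
\text{strong:}\quad&(0,t,0),\quad(s,d,s).
\end{align*}
The polytope $\cP$ is the set of nonnegative triples dominated by a convex combination of generators. In the strong regime,
\begin{align}\label{strongP}
\cP=\{R\ge0:\ R_1\le s,\ R_3\le s,\ R_1+R_2\le t,\ R_2+R_3\le t\}.
\end{align}

Within each regime, the generators are Lipschitz functions of $(s,t)$. Since all claims allow an error $O(1)$, we replace $(s,t)$ in Sec.~\ref{sec:upper} and \ref{sec:lower} by a pair of \emph{multiples of $4$} at bounded distance and in the same regime, leaving $t=0$ unchanged. The channel is not altered. We then have $\log S=s+O(1)$ and $\log T\lesssim t$, and also $\log T=t+O(1)$ if $t>0$.

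\section{Upper bounds}\label{sec:upper}
Fix an admissible input. A symbol without the superscript $n$ refers to a time slot drawn uniformly at random, so that $\E$ includes an average over time. In each slot, define
\begin{align*}
\sigma_k=\min\{t,\lfloor-\log|U_k|^2\rfloor\},\qquad V_k=2^{\sigma_k/2}U_k,\qquad
\tau_k=\sigma_k^+,\qquad \nu=\sum_k(\tau_k-\sigma_k),
\end{align*}
with $\sigma_k=t$ if $U_k=0$. Then $|V_k|\le1$, and $|V_k|^2>1/2$ whenever $\sigma_k<t$. We call $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ the \emph{state} and $\tau_k\in\{0,\ldots,t\}$ the \emph{back-off} of user $k$. Because $\sigma_k^n$ is a function of $U_k^n$, the three inputs remain independent given $\sigma^n$.

Since $\tau_k-\sigma_k\le1+\log(1+|U_k|^2)$, we have $\E\nu\le6$. A nonnegative integer variable of bounded mean has bounded entropy, so
\begin{align}\label{stateent}
H(\nu)=O(1),\qquad H(\tau_k)\le\lambda,\qquad H(\sigma_k)\lesssim\lambda.
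\end{align}

Let $\theta=\tau_1+\tau_2+\tau_3$. The signal and interference levels at receiver $k$, in bits above the noise, are
\begin{align}\label{levels}
x_k=(s-\tau_k)^+,\qquad b_k=(t-\theta-\tau_2+\tau_k)^+.
\end{align}
Explicitly, $b_1=(t-2\tau_2-\tau_3)^+$, $b_2=(t-\theta)^+$, and $b_3=(t-\tau_1-2\tau_2)^+$.

Let $[z]$ be a nearest Gaussian integer to $z$, with ties broken in a fixed way. For $|z|\le1$, let $z\lv b=[2^{b/2}z]$ if $b>0$, and let $z\lv0=0$. Thus $z\lv b$ represents the $b$ most significant bits of $z$. Finally, put
\begin{align*}
\hat Y_k=[\sqrt S\,U_k+\sqrt T\,W_k],\qquad \Pi_1=V_2^2V_3^*,\qquad\Pi_2=V_1V_3,\qquad\Pi_3=V_1^*V_2^2.
\end{align*}
For a fixed state, we say that $B$ \emph{fixes $A$ up to $\ell$ bits} if each value of $B$ is compatible with at most $2^{\ell+O(1+\nu)}$ values of $A$. If $\ell=0$, we say that $B$ \emph{fixes} $A$.

\begin{lemma}\label{lem:count}
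Fix a state, let $\{i,j,k\}=\{1,2,3\}$, and let $0\le b'\le b$.
\begin{itemize}
\item[(i)] $\Pi_k\lv b$ fixes $\Pi_k\lv{b'}$.
\item[(ii)] $(U_k,\hat Y_k)$ fixes $\Pi_k\lv{b_k}$.
\item[(iii)] If $b\le b_k$, then $(V_i\lv b,V_j)$ fixes $\Pi_k\lv b$, and $(\Pi_k\lv b,V_j)$ fixes $V_i\lv b$.
\item[(iv)] If $b'\le b_k$, then $(V_k\lv b,\Pi_k\lv{b'})$ fixes $\hat Y_k$ up to $\max\{x_k-b,b_k-b'\}$ bits.
\item[(v)] If $k\ne2$, then $(V_k\lv b,U_i,U_j)$ fixes $\hat Y_k$ up to $(x_k-b)^+$ bits.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
The value $z\lv b$ confines $z$ to a set of diameter $O(2^{-b/2})$, and a set of diameter $\delta$ rounds to $O(1+\delta^2)$ Gaussian integers. This gives (i).

The noiseless output is $\alpha_kV_k+\beta_k\Pi_k$ for $k\ne2$ and $\alpha_2V_2+\beta_2V_2^*\Pi_2$ for $k=2$. The positive gains $\alpha_k,\beta_k$ depend only on the state and satisfy $\alpha_k^2\le2^{x_k+O(1+\nu)}$ and $\beta_k^2\le2^{b_k+O(1+\nu)}$. The data in (iv) confine this output to a set of diameter $O(\alpha_k2^{-b/2}+\beta_k2^{-b'/2})$, where $b\ge b'$ is used if $k=2$. The data in (v) confine it to a set of diameter $O(\alpha_k2^{-b/2})$. This proves (iv) and (v).

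Statements (ii) and (iii) are trivial if $b_k=0$. If $b_k>0$, then $\beta_k^2\ge2^{b_k-O(1)}$. Moreover, every user that occurs in $W_k$ has back-off less than $t$, so its $V$ has modulus in $(2^{-1/2},1]$. Hence $(U_k,\hat Y_k)$ confines $\Pi_k$ to a set of diameter $O(2^{-b_k/2})$, which gives (ii). For fixed $V_j$, the map $V_i\mapsto\Pi_k$ has a bounded Lipschitz constant, and the preimage of a disc of radius $\delta$ is covered by two discs of radius $O(\delta)$. This gives (iii).
\end{IEEEproof}

The next lemma bounds the rates by averages of functions of the state. User indices are taken modulo $3$, and we write $m=\min_kb_k$, $B_k=\max\{b_{k+1},b_{k+2}\}$, and
\begin{align*}
F_{ik}=\max\{x_k,b_k\}+(x_i-b_k)^+=\max\{x_i+x_k-b_k,\ x_i,\ x_k,\ b_k\}.
\end{align*}

\begin{lemma}\label{lem:bounds}
There is an absolute constant $c_0$ such that the numbers $\rho_k=R_k-\lambda-c_0$ satisfy
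\begin{align}
\rho_1\le\E x_1,\qquad\rho_3&\le\E x_3,\qquad\rho_2\le\E\max\{x_2,b_2\},\label{b-single}\\
\rho_i+\rho_k&\le\E F_{ik}\qquad\text{for } i\in\{1,3\},\ k\ne i,\label{b-pair}\\
\sum_k\rho_k&\le\E\sum_k\max\{x_k-b_{k+1},b_k\},\label{b-cyc}\\
2\sum_k\rho_k&\le\E\sum_k\big(\max\{x_k,b_k\}+\max\{x_k-B_k,b_k-m\}\big).\label{b-three}
\end{align}
\end{lemma}

\begin{IEEEproof}
The rounding error in $\hat Y_k$ has squared modulus at most $1/2$, so $I(U_k^n;Y_k^n|\hat Y_k^n)\le h(Y_k^n-\hat Y_k^n)-h(Z_k^n)\le n\log(3/2)$. Therefore
\begin{align}\label{denoise}
R_k\lesssim\frac1nI(U_k^n;\hat Y_k^n).
\end{align}
Write $\sH(A|B)=\frac1nH(A^n|B^n,\sigma^n)$ and $r_k=\sH(\hat Y_k)-\sH(\hat Y_k|U_k)$. Since $I(U_k^n;\sigma^n)=H(\sigma_k^n)\le nH(\sigma_k)$, \eqref{stateent} and \eqref{denoise} give $R_k\lesssim r_k+\lambda$. It thus suffices to prove the bounds for $r_k$, with $\lesssim$ in place of $\le$.

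Below, $b$, $b'$, and $\ell$ may be any functions of the state of the slot. If $B$ fixes $A$ up to $\ell$ bits in every slot, then $\sH(A|B)\lesssim\E\ell$. Let $K_k=\sH(\Pi_k\lv{b_k})$ and $J_k=\sH(\Pi_k\lv m)$. By Lemma~\ref{lem:count}(ii) and conditional independence, $K_k\lesssim\sH(\hat Y_k|U_k)$. Together with (iv), this yields
\begin{align}\label{genie}
r_k\lesssim\sH(V_k\lv b)+\sH(\Pi_k\lv{b'})-K_k+\E\max\{x_k-b,b_k-b'\},\qquad 0\le b'\le\min\{b,b_k\}.
\end{align}
For $\{i,j,k\}=\{1,2,3\}$ and $0\le b'\le b\le b_k$, conditional independence, (iii), and (i) yield, in this order,
\begin{align}
\sH(V_i\lv b\mid V_i\lv{b'})&=\sH(V_i\lv b\mid V_i\lv{b'},V_j)\notag\\
&\lesssim\sH(\Pi_k\lv b\mid\Pi_k\lv{b'})\lesssim\sH(\Pi_k\lv b)-\sH(\Pi_k\lv{b'}).\label{incr}
\end{align}
In particular, $\sH(V_i\lv{b_k})\lesssim K_k$ and $\sH(V_i\lv m)\lesssim J_k$ for $i\ne k$.

Taking $b=b'=0$ in \eqref{genie} gives
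\begin{align}\label{rx}
r_k\lesssim\E\max\{x_k,b_k\}-K_k.
\end{align}
For $i\in\{1,3\}$, revealing the two other inputs to receiver $i$ and using (v) gives
\begin{align}\label{edge}
r_i\le\sH(\hat Y_i|U_j,U_k)\lesssim\sH(V_i\lv b)+\E(x_i-b)^+.
\end{align}
Now \eqref{b-single} follows from \eqref{rx} and from \eqref{edge} with $b=0$. Adding \eqref{rx} to \eqref{edge} with $b=b_k$ gives \eqref{b-pair}. Taking $b=b_{k+1}$ and $b'=0$ in \eqref{genie} gives $r_k\lesssim K_{k+1}-K_k+\E\max\{x_k-b_{k+1},b_k\}$, which sums to \eqref{b-cyc}.

For \eqref{b-three}, note that in each slot $V_k\lv{B_k}$ is one of $V_k\lv{b_{k+1}}$ and $V_k\lv{b_{k+2}}$. Hence, by \eqref{incr},
\begin{align*}
\sH(V_k\lv{B_k})&\le\sH(V_k\lv m)+\sH(V_k\lv{b_{k+1}}\mid V_k\lv m)+\sH(V_k\lv{b_{k+2}}\mid V_k\lv m)\\
&\lesssim J_{k+1}+(K_{k+1}-J_{k+1})+(K_{k+2}-J_{k+2}).
\end{align*}
Insert this into \eqref{genie} with $b=B_k$ and $b'=m$, and sum over $k$. The $J_k$ cancel, leaving
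\begin{align*}
\sum_kr_k\lesssim\sum_kK_k+\E\sum_k\max\{x_k-B_k,b_k-m\}.
\end{align*}
Adding the three inequalities \eqref{rx} cancels the $K_k$ and completes the proof.
\end{IEEEproof}

The distribution of the state is up to the users. The next two theorems eliminate it.

\begin{theorem}\label{th:weak}
In the weak regime, $\rho=(\rho_1,\rho_2,\rho_3)$ is dominated by a convex combination of generators.
\end{theorem}

\begin{IEEEproof}
Here $x_k=s-\tau_k$ and $b_2\le x_2$, and $b_k+\tau_i\le t\le s$ for $i\ne k$. Let $\ell_k=s-\rho_k$ be the rate loss of user $k$. By \eqref{b-single},
\begin{align}\label{loss1}
\ell_k\ge\E\tau_k\ge0,
\end{align}
which settles the case $t=0$. For $t>0$, let $c=\min\{1,s/t-1\}$, so that $(1+c)t=\min\{2t,s\}$. In each state, order the users so that $\tau_{(1)}\ge\tau_{(2)}\ge\tau_{(3)}$. By \eqref{levels}, their interference levels then satisfy $b_{(1)}\ge b_{(2)}\ge b_{(3)}=m$. We first show that
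\begin{align}\label{loss3}
\ell_1+\ell_2+\ell_3\ge\E\min\{s,\ \theta+b_{(1)}+c\,b_{(2)}\}.
\end{align}

Suppose that $t\le2s/3$. By \eqref{b-cyc}, $\sum\ell_k\ge\E\sum_k\min\{\tau_k+b_{k+1},s-b_k\}$, where each minimum is nonnegative. If all three minima equal their first entries, their sum is $\theta+\sum b_k$. If none does, their sum is at least $3s-3t\ge s$. Otherwise, for some $k$, minimum $k$ equals its first entry and minimum $k+1$ its second, and these two add up to $\tau_k+s$. Since $c\le1$, \eqref{loss3} follows.

Suppose that $t>2s/3$, so that $c\le1/2$. By \eqref{b-three}, $2\sum\ell_k\ge\E(L+L')$, where
\begin{align*}
L=\sum_k\min\{\tau_k,s-b_k\},\qquad L'=\sum_k\min\{\tau_k+B_k,s-b_k+m\}.
\end{align*}
By \eqref{levels}, $b_{(2)}-m\le\tau_{(2)}-\tau_{(3)}$, and hence
\begin{align}\label{tri}
b_{(1)}+b_{(2)}-m\le b_{(1)}+\tau_{(2)}\le s.
\end{align}
If $\theta+b_{(1)}\le s$, then $\tau_k+b_k\le s$, and \eqref{tri} gives $\tau_k+B_k+b_k-m\le\theta+b_{(1)}\le s$. All six minima then equal their first entries, so $L+L'=2\theta+2b_{(1)}+b_{(2)}$, which suffices.

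If $\theta+b_{(1)}>s$, then $L\ge\min\{\theta,s-b_{(1)}\}=s-b_{(1)}$, and it suffices to show $L'\ge s+b_{(1)}$. The term of user $(3)$ in $L'$ equals its first entry, $\tau_{(3)}+b_{(1)}$. If the other two terms also equal their first entries, then $L'\ge\theta+2b_{(1)}>s+b_{(1)}$. If not, then the term of user $(1)$ is at least $s-b_{(1)}$ or the term of user $(2)$ is at least $s-b_{(2)}$. By \eqref{tri}, these two terms are always at least $b_{(2)}$ and $b_{(1)}$, respectively. They therefore add up to at least $s$, and \eqref{loss3} is proved.

Next, \eqref{levels} gives $\theta+b_2\ge t$, $b_1+2\tau_2+\tau_3\ge t$, and $b_3+\tau_1+2\tau_2\ge t$. The quantity $b_{(1)}+c\,b_{(2)}$ is at least as large as each of $b_2$, $b_2+cb_1$, and $(1-c)b_2+c(b_1+b_3)$. Using these three estimates in \eqref{loss3} and adding multiples of \eqref{loss1}, we obtain, respectively,
\begin{align}
\ell_1+\ell_2+\ell_3&\ge t,\label{w0}\\
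\ell_1+(1+2c)\ell_2+(1+c)\ell_3&\ge(1+c)t,\label{w1}\\
\ell_1+(1+3c)\ell_2+\ell_3&\ge(1+c)t.\label{w2}
\end{align}

The loss vectors of the generators are $v_1=t(0,1,0)$, $v_2=\frac t3(1,1,1)$, $v_3=\frac t2(1,1,0)$, $v_4=(1+c)t(1,0,0)$, and the mirror images $v_3',v_4'$. By symmetry, assume $\ell_1\ge\ell_3$. Then $\ell$ is a nonnegative combination
\begin{itemize}
\item of $v_1,v_2,v_3$, which meet \eqref{w0} with equality, if $\ell_2\ge\ell_1$;
\item of $v_2,v_3,v_4$, which meet \eqref{w1} with equality, if $\ell_1\ge\ell_2\ge\ell_3$;
\item of $v_2,v_4,v_4'$, which meet \eqref{w2} with equality, if $\ell_3\ge\ell_2$.
\end{itemize}
In each case, the cited inequality shows that the coefficients sum to at least $1$. Dividing them by their sum gives a convex combination of generators whose loss is dominated by $\ell$.
\end{IEEEproof}

\begin{theorem}\label{th:mid}
In the intermediate regime, $\rho$ is dominated by a convex combination of generators.
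\end{theorem}

\begin{IEEEproof}
Here $0<d\le s$. Throughout, $\{i,j\}=\{1,3\}$. We claim that every state has a probability vector $(p_0,p_1,p_2,p_3)$ with
\begin{align}\label{dom}
x_i\le s(1-p_i),\quad\max\{x_2,b_2\}\le s+dp_0,\quad F_{i2}\le s+dp_0+sp_j,\quad F_{ji}\le s+d(p_0+p_i)+sp_2.
\end{align}
Informally, the state is no better than a mixture in which all users have full power with probability $p_0$ and user $k$ is silent with probability $p_k$.

If $b_2>s$, take $p_0=1$. Then $\theta<d$ and $F_{i2}=b_2\le t$. Also $x_1+x_3-b_i\le2s-t+2\tau_2\le t$, so $F_{ji}\le t$, and \eqref{dom} holds.

If $b_2\le s$, take $p_0=0$, $sp_i=(x_j+x_2-b_2-s)^+$, and $p_2=1-p_1-p_3$. The second and third inequalities in \eqref{dom} are then immediate. We have $x_1+x_2+x_3-b_2\le2s$: this is clear if some $x_k$ is zero, and otherwise the left side is at most $3s-t$. Hence $sp_i\le s-x_i$, which is the first inequality. Since also $sp_j\le x_i$, we get $p_2\ge0$. Furthermore, $s+sp_2\ge\max\{s,x_1+x_3\}$, which proves the last inequality unless $b_i>s$. In that case, $2\tau_2+\tau_j<d$. Then $p_j=0$, because either $x_i=0$ or $x_i+x_2-b_2-s\le\tau_j-d<0$. Thus $s+dp_i+sp_2\ge s+d\ge b_i$, and the claim is proved.

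Now average the vectors $p$ over the state, keeping the same notation, and put $f=\rho-\sum_{k=1}^3p_k\bo_k$. By \eqref{b-single}, \eqref{b-pair}, and \eqref{dom},
\begin{align}\label{f}
f_i\le sp_0,\qquad f_i+f_2\le tp_0,\qquad f_1+f_3\le tp_0+d\min\{p_1,p_3\},
\end{align}
and $f_2\le tp_0+sp_2$. If $f_2>tp_0$, move the mass $\delta=(f_2-tp_0)/t\le p_2$ from $p_2$ to $p_0$. Before the move, $f_i\le-t\delta$. After it, $f_i\le0$ and $f_2=tp_0$, so \eqref{f} still holds. We may therefore assume $f_2\le tp_0$, and then \eqref{f} also holds for the positive part $f^+$.

If $p_0=0$, then $f^+=0$ and we are done. Otherwise, let $g=f^+/p_0$ and assume $g_1\ge g_3$ by symmetry. If $g_1\le t/2$, then $g$ is dominated by $(g_1,t-g_1,g_1)$, which lies between the generators $(0,t,0)$ and $(\frac t2,\frac t2,\frac t2)$, and we are done again.

If $g_1>t/2$, then $g$ is dominated by $(g_1,t-g_1,\max\{g_3,t-g_1\})$. This is a convex combination of $(\frac t2,\frac t2,\frac t2)$, $(s,d,d)$, and $(s,d,s)$, in which the weight $\mu$ of the last point satisfies $\mu(2s-t)=(g_1+g_3-t)^+$. By \eqref{f}, $p_0\mu(2s-t)/d\le\min\{p_1,p_3\}$. The mass $p_0\mu$ at $(s,d,s)$ can thus be merged with a mass $p_0\mu(2s-t)/d$ from each of $\bo_1$ and $\bo_3$. By \eqref{q}, their center of mass is $\bq$, and only generators remain.
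\end{IEEEproof}

Revealing the whole state costs $\lambda$ bits per user. In two cases, it is enough to reveal a part of it.

\begin{theorem}\label{th:sharp}
In the weak regime, $R_1+R_2+R_3\lesssim3s-t+2\lambda$. In the strong regime, $R_i\lesssim s$ and $R_i+R_2\lesssim t$ for $i\in\{1,3\}$.
\end{theorem}

\begin{IEEEproof}
Let $A_i=[\sqrt S\,U_i]$ for $i\in\{1,3\}$. Given $A_i$ and the two other inputs, $\hat Y_i$ has $O(1)$ possible values, so \eqref{denoise} gives $R_i\lesssim\frac1nH(A_i^n)\le H(A_i)$. By independence,
\begin{align*}
I(U_2^n;\hat Y_2^n)&\le H(\hat Y_2^n)-H(\hat Y_2^n|U_2^n,U_3^n),\\
H(A_1^n)&\le H(\hat Y_2^n|U_2^n,U_3^n)+H(A_1^n|\hat Y_2^n,U_2^n,U_3^n).
\end{align*}
Adding these and using the subadditivity of entropy,
\begin{align}\label{z}
R_1+R_2\lesssim H(\hat Y_2)+H(A_1|\hat Y_2,U_2,U_3).
\end{align}
We may condition on $\nu$ at a cost of $O(1)$. Then $A_i$ has at most $2^{s+O(1+\nu)}$ values, so $R_i\lesssim s$. Given $(\hat Y_2,U_2,U_3)$, the number of values of $A_1$ is also
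\begin{align}\label{cnt}
O\big(1+S/(T|U_2U_3|^2)\big).
\end{align}

In the weak regime, conditioning on $\tau_2$ gives $H(\hat Y_2)\lesssim\lambda+s-\E\tau_2$, and conditioning on $\tau_3$ gives $R_3\lesssim\lambda+s-\E\tau_3$. The last term of \eqref{z} is $\lesssim s-t+\E(\tau_2+\tau_3)$, by \eqref{cnt} when $\tau_2+\tau_3<t$ and by the trivial count otherwise. These three bounds add up to $3s-t+2\lambda$.

In the strong regime, condition on whether $T|U_2U_3|^2\ge S$. If so, the two terms of \eqref{z} contribute $t$ and $0$ bits, up to $O(1+\nu)$. If not, then $|\sqrt T\,W_2|\le2\sqrt S\,|U_1|$, and each term contributes $s$ bits. Since $2s\le t$, we get $R_1+R_2\lesssim t$. User 3 is symmetric.
\end{IEEEproof}

The last upper bound concerns behavioral model (c). It does not follow from the sum bound, since user 2 need not have the same rate as the edge users.

\begin{theorem}\label{th:c}
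In the weak regime, if $n=1$ and the three inputs have the same distribution, then $R_1\lesssim s-t/3+\lambda$.
\end{theorem}

\begin{IEEEproof}
By symmetry, $R_1=R_3$. Since $b_1\le x_3$, \eqref{b-pair} with $i=3$ and $k=1$ gives
\begin{align*}
2(s-\rho_1)\ge\E\big(\tau_3+\min\{\tau_1+b_1,s\}\big)\ge\E\,\psi(\tau_1,\tau_2,\tau_3),
\end{align*}
where $\psi(\tau_1,\tau_2,\tau_3)=\min\{\max\{\tau_1+\tau_3,\ t+\tau_1-2\tau_2\},\ t+\tau_3\}\ge0$. The back-offs are exchangeable, so it suffices to show that the values of $\psi$ at the three cyclic shifts of its arguments sum to at least $2t$. This is clear if the minimum equals its second entry for two or more shifts. If that happens for no shift, the sum is at least $\max\{2\theta,3t-\theta\}\ge2t$. If it happens for exactly one, say the unshifted triple, the sum is at least $(t+\tau_3)+(t+\tau_2-2\tau_3)+(\tau_3+\tau_2)\ge2t$.
\end{IEEEproof}

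\section{Lower bounds}\label{sec:lower}
We call a triple \emph{attainable} if some point of $\cC$ falls short of it by at most $O(1)$ in each coordinate. In the weak regime, continuous input distributions suffice.

\begin{theorem}\label{th:lowweak}
In the weak regime, every generator is attainable, and $C_\Sigma\ge3s-t+2\lambda-O(1)$.
\end{theorem}

\begin{IEEEproof}
Take $n=1$. Since $h(\sqrt S\,U_k|Y_k)\le h(Y_k-\sqrt S\,U_k)$,
\begin{align}\label{tin}
R_k\ge h(\sqrt S\,U_k)-h(\sqrt T\,W_k+Z_k).
\end{align}
Let $U_k$ be circularly symmetric Gaussian with variance $2^{-\tau_k}$, where the $\tau_k\ge0$ are now constants. Then $T\,\E|W_k|^2=O(2^{b_k})$ with $b_k$ as in \eqref{levels}, so $R_k\ge(s-\tau_k-b_k)^+-O(1)$. The back-offs $(0,\frac t2,0)$, $(\frac t3,\frac t3,\frac t3)$, $(\frac t2,\frac t2,0)$, and $(t,0,0)$ give the four generators.

For the sum, we may assume $t>0$. Let $w=1+t/6$. Choose $U_k$ circularly symmetric with $\log|U_k|^2$ uniform on an interval of length $w$, whose upper end is $0$ for $k=1,3$ and $-t/2$ for $k=2$. A circularly symmetric $U$ satisfies $h(U)=h(\log|U|^2)+\E\log|U|^2+\log(\pi\ln2)$, so
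\begin{align*}
\sum_kh(\sqrt S\,U_k)=3s-\frac t2-\frac{3w}2+3\log w+O(1).
\end{align*}
The terms $\sqrt T\,W_1$ and $\sqrt T\,W_3$ are bounded, so the last entropy in \eqref{tin} is $O(1)$ for $k=1,3$. The variable $\log(T|W_2|^2)$ lies in $[-O(1),3w+O(1)]$ and has mean $3w/2+O(1)$. Conditioning on its integer part, and then applying the Gaussian entropy bound, gives $h(\sqrt T\,W_2+Z_2)\lesssim\log w+3w/2$. Summing \eqref{tin} yields $\sum R_k\ge3s-t/2-3w+2\log w-O(1)=3s-t+2\lambda-O(1)$.
\end{IEEEproof}

When $t>s$, the receivers will separate their signals from discrete interference. The next lemma shows that a random gain makes this possible under a counting condition alone. The averaging in its proof is of the kind used for projection theorems \cite{kaufman68}.

\begin{lemma}\label{lem:resolve}
Let $Y=A+gB+E$ and $\kappa\ge1$. Suppose that $A$ takes values in a set of $M$ complex numbers with pairwise distances at least $1/\kappa$, and $B$ in a finite set with pairwise distances at least $\sqrt M/\kappa$. Suppose that $g$ is independent of $(A,B)$, has density at most $\kappa$, and satisfies $1/2\le|g|\le2$, and that $\E|E|^2\le\kappa$. Then $H(A,B|Y,g)$ is bounded by a function of $\kappa$ alone.
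\end{lemma}

\begin{IEEEproof}
In this proof, constants may depend on $\kappa$. The conditional entropy is at most the cross-entropy against the auxiliary posterior proportional to $e^{-|Y-a-gb|^2}$. Put $u=A-a$ and $v=B-b$. Since $|Y-a-gb|^2\ge|u+gv|^2/2-|E|^2$,
\begin{align*}
H(A,B|Y,g)\le2\,\E|E|^2\log e+\E\log\sum_{u,v}e^{-|u+gv|^2/2}.
\end{align*}
By Jensen's inequality, it suffices to bound the mean of the sum over $g$, for fixed $(A,B)$.

If $|u|\ge4|v|$ or $|v|\ge4|u|$, then $|u+gv|\ge\max\{|u|,|v|\}/4$, so the term is at most $e^{-(|u|^2+|v|^2)/64}$. These terms sum to $O(1)$, because $u$ and $v$ range over separated sets.

In the remaining terms, $|u|/4<|v|<4|u|$. The density bound shows that each has mean $O(|v|^{-2})=O(|u|^{-2})$. The set of all $v$ contains $0$ and is $\sqrt M/\kappa$-separated, so it has $O(|u|^2/M)$ nonzero elements with $|v|<4|u|$. Each of the $M$ values of $u$ therefore contributes $O(1/M)$.
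\end{IEEEproof}

Note that $A$ and $B$ may be dependent, as they will be at receiver 2. To keep the set of interference values small, we use constellations that are nearly closed under multiplication. For even $a\ge0$, let
\begin{align*}
\Gamma_a=\big\{\exp\big(2^{-a/2}(-u+2\pi\sqrt{-1}\,v)\big):\ u,v\in\mathbb Z\big\}.
\end{align*}
This is a multiplicative group, closed under conjugation. The points of any coset of $\Gamma_a$ with modulus at least $e^{-3}$ are at least a constant times $2^{-a/2}$ apart. The constellation $\cG_a\subset\Gamma_a$ consists of the $2^a$ points with $0\le u,v<2^{a/2}$. They form PSK rings with radii in geometric progression in $(e^{-1},1]$.

Let $a\le a'$, so that $\Gamma_a\subseteq\Gamma_{a'}$. Divide the indices $u,v$ of a point $z\in\cG_{a'}$ by $2^{(a'-a)/2}$. The quotients specify the \emph{coarse part} of $z$, a point of $\cG_a$ within $O(2^{-a/2})$ of $z$. The remainders form the \emph{fine part,} which has $a'-a$ bits and is equivalent to the coset $z\Gamma_a$.

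\begin{theorem}\label{th:lowstrong}
In the intermediate and strong regimes, every generator is attainable.
\end{theorem}

\begin{IEEEproof}
If user $k$ is silent, the other two see no interference, which gives $\bo_k$. If $U_1=U_3=1$, then $Y_2=\sqrt S\,U_2+2\sqrt T\,U_2^*+Z_2$ is a real-linear channel with singular values $2\sqrt T\pm\sqrt S\ge\sqrt T$, and a Gaussian input gives $(0,t,0)$.

For the other generators, let $(U_1,U_2,U_3)=(DG_1,G_2,G_3)$, where each $G_k$ is a constellation point or, in designated slots, zero. The dither $D$ is uniform on $1/2\le|D|\le1$, drawn anew in each slot, and independent of everything else. The rates $\frac1nI(U_k^n;Y_k^n|D^n)$ are averages of information rates of admissible inputs, so they lie in $\cC$. With $Q_1=G_2^2G_3^*$, $Q_2=G_1G_2^*G_3$, and $Q_3=G_1^*G_2^2$,
\begin{align*}
Y_1/D&=\sqrt S\,G_1+D^{-1}\sqrt T\,Q_1+Z_1/D,\\
Y_2&=\sqrt S\,G_2+2D\sqrt T\,Q_2+Z_2,\\
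Y_3&=\sqrt S\,G_3+D^*\sqrt T\,Q_3+Z_3.
\end{align*}
Lemma~\ref{lem:resolve}, with $A=\sqrt S\,G$ and $B=\sqrt T\,Q_k$, now gives the following rule. Receiver $k$ \emph{resolves} $(G,Q_k)$, meaning that this pair has conditional entropy $O(1)$, if for some $a\le s$
\begin{itemize}
\item $G\in\cG_a$ and $|G_k-G|=O(2^{-s/2})$, or user $k$ is silent and $G=a=0$; and
\item $Q_k$ lies in a coset of $\Gamma_{t-a}$ that is given to the receiver, or $Q_k$ is identically zero.
\end{itemize}
All data symbols below are uniform and independent.

\emph{The point $(\frac t2,\frac t2,\frac t2)$, for $t\le2s$.} All users employ $\cG_{t/2}$. Every $Q_k$ lies in $\Gamma_{t/2}$, and the rule applies with $a=t/2$.

\emph{The point $(s,d,d)$, for $t\le2s$.} The users employ $\cG_s,\cG_d,\cG_d$. Then $Q_1\in\Gamma_{t-s}$ and $Q_2,Q_3\in\Gamma_{t-d}$, as required.

\emph{The point $(s,d,s)$, for $t>2s$.} The users employ $\cG_s,\cG_d,\cG_s$. As $d>s$, every $Q_k$ lies in $\Gamma_{t-s}$, and receivers 1 and 3 resolve their symbols. Receiver 2 resolves $Q_2$ and the coarse part of $G_2$ in $\cG_s$. Since $Q_2\Gamma_s=G_2^*\Gamma_s$, it obtains the fine part as well.

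\emph{The point $\bq$, for $t\le2s$.} We use a block of $n=3s-t$ slots, in three phases.

Phase 1 has $d$ slots, in which the users send data from $\cG_s,\cG_d,\cG_s$. Receiver 2 resolves its symbols, because $Q_2\in\Gamma_{t-d}$. Receiver 1 would resolve its symbols if it were given the cosets $Q_1\Gamma_d=G_3^*\Gamma_d$. These cosets are known to transmitter 3, and they amount to $d(s-d)=d(2s-t)$ bits.

Phase 2 has $2s-t$ slots, in which user 1 is silent. User 2 sends data from $\cG_s$. User 3 sends points of $\cG_t$ whose coarse parts in $\cG_s$ are new data and whose fine parts, $d$ bits per slot, list the cosets that receiver 1 needs. Since $Q_2=Q_3=0$, receivers 2 and 3 resolve their data. Receiver 1 resolves $Q_1\in\Gamma_t$, and $Q_1\Gamma_s=G_3^*\Gamma_s$ reveals the fine parts.

Phase 3 is phase 2 with users 1 and 3 exchanged.

Each transmitted block depends only on the data of its own user and on the dither. By the chain rule, the data of each user have conditional entropy $O(n)$ at its receiver. The numbers of data bits are $d\,(s,d,s)+(2s-t)(\bo_1+\bo_3)=n\bq$, which completes the proof.
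\end{IEEEproof}

\section{Results}\label{sec:results}
We return to the unrounded parameters \eqref{st} and combine the bounds.

\begin{theorem}\label{th:main}
There is an absolute constant $c_1$ such that the following holds for all $\epsilon>0$ and $P\ge\pase>0$.
\begin{itemize}
\item[(i)] If $R\in\cP$, then $\big((R_k-c_1)^+\big)_{k=1}^3\in\cC$.
\item[(ii)] If $R\in\cC$, then $\big((R_k-\lambda-c_1)^+\big)_{k=1}^3\in\cP$. In the strong regime, $\lambda$ can be omitted.
\item[(iii)] The sum capacity is given by \eqref{sum}.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Part (i) follows from Theorems~\ref{th:lowweak} and \ref{th:lowstrong} and the convexity of $\cC$. Part (ii) follows from Theorems~\ref{th:weak}--\ref{th:sharp} and \eqref{strongP}. The first line of \eqref{sum} follows from Theorems~\ref{th:sharp} and \ref{th:lowweak}, and the last from (i), (ii), and \eqref{strongP}. In the intermediate regime, the coordinate sums of the generators are $2s$, $t$, $3t/2$, $2t-s$, and $2s+d^2/(3s-t)$. The largest is the third or the last, and
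\begin{align*}
2s+\frac{d^2}{3s-t}-\frac{3t}2=\frac{(7s-5t)(2s-t)}{2(3s-t)}
\end{align*}
gives the two remaining lines.
\end{IEEEproof}

\subsection{Weak regime---the nonlinear Shannon limit}
For Gaussian inputs, \cite[Th.~8]{agrell15} gives the rate $\log(1+P/(\pase+2\epsilon^2P^3))$. When $\epsilon\pase\le1$, its peak value is $C_\text{NL}+O(1)$, where $C_\text{NL}=\frac23\log(1/(\epsilon\pase))$. For $(\pase/\epsilon^2)^{1/3}\le P\le1/\epsilon$, we have $s-t/3=C_\text{NL}$, and \eqref{sum} becomes
\begin{align*}
C_\Sigma=3\,C_\text{NL}+2\log\Big(1+\log\frac{\epsilon^2P^3}{\pase}\Big)+O(1).
\end{align*}
The largest coordinate sum in $\cP$ is $3\,C_\text{NL}$. Hence $\lambda$ in Theorem~\ref{th:main}(ii) cannot be replaced by $\eta\lambda$ for any $\eta<2/3$. Up to this gap, the whole region is reached with Gaussian inputs, power back-off, and time sharing.

In the same range of $P$, the rate studied in \cite{agrell15} under behavioral model (c) satisfies
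\begin{align*}
C_\text{NL}-O(1)\le C_1(P)\le C_\text{NL}+\lambda+O(1).
\end{align*}
The lower bound follows from the Gaussian peak and the monotonicity of $C_1$ \cite[Th.~4]{agrell15mono}. The upper bound is Theorem~\ref{th:c}. At $\epsilon P=1$, its leading term is two thirds of the earlier bound $\log(1+S)$, up to a constant.

\subsection{Intermediate regime---silent users}
Once $\epsilon P>1$, the mixing product is stronger than the signals. A transmitter can then place $d$ bits below the noise floor of its own receiver, where they cost nothing, and a silent user's receiver can read them in the mixing product. The point $\bq$ uses these bits to undo the interference in other slots. Balancing their supply and demand produces the rational function in \eqref{sum}. For $s<t<7s/5$, the coordinate sum of $\bq$ is strictly larger than that of every other generator.

\subsection{Strong regime---full rate for all users}
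For fixed $\epsilon$ and $\pase$, every sufficiently large $P$ lies in the strong regime, and $\cC$ equals \eqref{strongP} to within a constant. Both edge users reach the interference-free bound $\log(1+S)$ of \cite[Th.~2]{agrell15} to within a constant, while the center user simultaneously reaches $2\log(\epsilon P)-O(1)$. The sum capacity is $4\log P+\log(\epsilon^2/\pase^2)+O(1)$.

\section{Conclusions and discussion}\label{sec:conclusions}
For the three-wavelength FWM model with a common power limit $P\ge\pase$, the rates available to any behavioral model and any code are described by one polytope, up to a doubly logarithmic gap. Structured constellations give large gains in sum rate over Gaussian signaling with power control only when $\epsilon P>1$. Where the model is physically motivated, the nonlinear Shannon limit is the correct leading term of the sum capacity beyond the nonlinear threshold.

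The results concern the model \eqref{model} and not the fiber itself. In particular, a pre-log above $1$ for the center user reflects that a first-order model does not conserve energy, as has been noted for cross-phase modulation \cite[Remark~2]{rama26}. We have not optimized the additive constants. The bounds are therefore informative when $\epsilon\pase$ is small or $P$ is large, and they do not replace the numerical curves of \cite{agrell15}, for which $\epsilon\pase\approx0.1$. We do not know whether a doubly logarithmic term is present throughout the intermediate regime. Unequal power limits, more wavelengths, and dispersion are not treated.

\begin{thebibliography}{99}
\bibitem{elgamal11} A.~El Gamal and Y.-H. Kim, \emph{Network Information Theory.} Cambridge Univ. Press, 2011.
\bibitem{etkin08} R.~H. Etkin, D.~N.~C. Tse, and H.~Wang, ``Gaussian interference channel capacity to within one bit,'' \emph{IEEE Trans. Inf. Theory,} vol.~54, no.~12, 2008.
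\bibitem{splett93} A.~Splett, C.~Kurtzke, and K.~Petermann, ``Ultimate transmission capacity of amplified optical fiber communication systems taking into account fiber nonlinearities,'' in \emph{Proc. ECOC,} 1993.
\bibitem{mitra01} P.~P. Mitra and J.~B. Stark, ``Nonlinear limits to the information capacity of optical fibre communications,'' \emph{Nature,} vol.~411, 2001.
\bibitem{essiambre10} R.-J. Essiambre, G.~Kramer, P.~J. Winzer, G.~J. Foschini, and B.~Goebel, ``Capacity limits of optical fiber networks,'' \emph{J. Lightw. Technol.,} vol.~28, no.~4, 2010.
\bibitem{agrell15} E.~Agrell and M.~Karlsson, ``Influence of behavioral models on multiuser channel capacity,'' \emph{J. Lightw. Technol.,} vol.~33, no.~17, pp.~3507--3515, 2015, arXiv:1501.00950.
\bibitem{agrell15mono} E.~Agrell, ``Conditions for a monotonic channel capacity,'' \emph{IEEE Trans. Commun.,} vol.~63, no.~3, 2015, arXiv:1209.2820.
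\bibitem{taghavi06} M.~H. Taghavi, G.~C. Papen, and P.~H. Siegel, ``On the multiuser capacity of WDM in a nonlinear optical fiber: Coherent communication,'' \emph{IEEE Trans. Inf. Theory,} vol.~52, no.~11, 2006.
\bibitem{ghozlan17} H.~Ghozlan and G.~Kramer, ``Models and information rates for multiuser optical fiber channels with nonlinearity and dispersion,'' arXiv:1503.03124.
\bibitem{rama21} V.~Ramachandran, G.~Liga, A.~Barreiro, and A.~Alvarado, ``Capacity region bounds for the $K$ user dispersive nonlinear optical WDM channel with peak power constraints,'' arXiv:2110.09405.
\bibitem{rama26} V.~Ramachandran, ``Capacity bounds for optical interference channels subject to average power constraints,'' arXiv:2610.19715.
\bibitem{bresler08} G.~Bresler and D.~Tse, ``The two-user Gaussian interference channel: A deterministic view,'' \emph{Eur. Trans. Telecommun.,} vol.~19, no.~4, 2008.
\bibitem{elgamal82} A.~El Gamal and M.~H.~M. Costa, ``The capacity region of a class of deterministic interference channels,'' \emph{IEEE Trans. Inf. Theory,} vol.~28, no.~2, 1982.
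\bibitem{zhou13} L.~Zhou and W.~Yu, ``On the capacity of the $K$-user cyclic Gaussian interference channel,'' arXiv:1010.1044.
\bibitem{geng15} C.~Geng, N.~Naderializadeh, A.~S. Avestimehr, and S.~A. Jafar, ``On the optimality of treating interference as noise,'' \emph{IEEE Trans. Inf. Theory,} vol.~61, no.~4, 2015.
\bibitem{cadambe09} V.~R. Cadambe and S.~A. Jafar, ``Multiple access outerbounds and the inseparability of parallel interference channels,'' arXiv:0802.2125.
\bibitem{sun16} H.~Sun and S.~A. Jafar, ``On the optimality of treating interference as noise for $K$ user parallel Gaussian interference networks,'' arXiv:1401.2692.
\bibitem{bresler10} G.~Bresler, A.~Parekh, and D.~N.~C. Tse, ``The approximate capacity of the many-to-one and one-to-many Gaussian interference channels,'' \emph{IEEE Trans. Inf. Theory,} vol.~56, no.~9, 2010.
\bibitem{motahari14} A.~S. Motahari, S.~Oveis-Gharan, M.-A. Maddah-Ali, and A.~K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' \emph{IEEE Trans. Inf. Theory,} vol.~60, no.~8, 2014.
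\bibitem{ordentlich14} O.~Ordentlich, U.~Erez, and B.~Nazer, ``The approximate sum capacity of the symmetric Gaussian $K$-user interference channel,'' arXiv:1206.0197.
\bibitem{dytso16} A.~Dytso, D.~Tuninetti, and N.~Devroye, ``Interference as noise: Friend or foe?'' \emph{IEEE Trans. Inf. Theory,} vol.~62, no.~6, 2016.
\bibitem{lapidoth03} A.~Lapidoth and S.~M. Moser, ``Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels,'' \emph{IEEE Trans. Inf. Theory,} vol.~49, no.~10, 2003.
\bibitem{ahlswede71} R.~Ahlswede, ``Multi-way communication channels,'' in \emph{Proc. 2nd Int. Symp. Inf. Theory,} Tsahkadsor, 1971.
\bibitem{kaufman68} R.~Kaufman, ``On Hausdorff dimension of projections,'' \emph{Mathematika,} vol.~15, 1968.
\end{thebibliography}

\end{document}
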